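\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Inverse Simpson Paradox for Rank Tests\\
(Reversal in perfectly balanced strata)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strata that reverse a comparison of success rates must draw unequally on the two arms, and in a randomized trial this gives them away. Rank comparisons can be reversed with no such imbalance. For ordered outcomes without ties between the arms, we determine which rank patterns the strata of a given data set can be made to match or exceed. One inequality between ROC convex hulls is necessary. If strata may be subdivided, it is also sufficient, up to an arbitrarily small loss. This solves the inverse Simpson problem, with the number of strata unrestricted, for every monotone continuous rank statistic, and identifies those that are immune. For the Wilcoxon statistic the best reversal is given by one explicit equation. Under a monotone likelihood ratio, any win probability below $3/4$ can be reversed in every stratum of an exactly balanced decomposition, significantly so in large samples. The uncensored log-rank comparison can be reversed for constant hazard ratios up to $2.8$.
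\end{abstract}

\section{Introduction}

The usual advice to anyone worried by Simpson's paradox \cite{Si,Bl} is to randomize. Each class of patients is then shared evenly between treatments $A$ and $B$, and a treatment that loses in every class cannot win overall. For success rates and other means the advice is sound. Many trials, however, are decided by ranks. Table 1 shows an invented trial in which high scores are good and every listed score stands for 200 patients.

\begin{table}[htbp]
\caption{A Balanced Reversal}
\begin{center}
\begin{tabular}{lccc}
&Class 1&Class 2&Total\\
Scores under $A$&2, 4, 12&6, 8, 10&2, 4, 6, 8, 10, 12\\
Scores under $B$&3, 5, 7&1, 9, 11&1, 3, 5, 7, 9, 11\\
Share of pairs won by $B$&5/9&5/9&5/12
\end{tabular}
\end{center}
\end{table}

In the total, $A$ is one point better at every quantile, and the Wilcoxon test favors it by about 7 standard deviations. In each class the same test favors $B$ by more than 3, although each class has exactly 600 patients from each arm.

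Percus and Percus \cite{PP} posed the inverse Simpson problem: starting from the total, find the decomposition that best reverses it, and attend to the significance of the result. They treated success rates, where an imbalance between the arms is unavoidable (their Eq.~(5.5)). We take up the problem for ranks, where the reversal need leave no such trace.

That rank tests aggregate badly is known \cite{HS,Ha}. Thangavelu and Brunner \cite{TB} used nontransitive dice to build strata that all favor one treatment although the totals are identical, and Even and Josse \cite{EJ} give related examples for the win ratio. The pooling of ROC curves of two competing scores is studied in \cite{Pic,Mov}. These works go from the strata to the total. In the other direction, Makarov's bound \cite{Mak} gives the largest share of matched pairs that $B$ can win, but does not ask $B$ to win in every stratum. We know of no earlier criterion for which totals can be reversed. Section 2 gives one for all monotone continuous rank statistics, when the arms share no tied value, and the later sections evaluate it.

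\section{Inverse Simpson for Ranks}

Write $\bar x=1-x$. Let $X$ and $Y$ be independent outcomes under $A$ and $B$, with continuous distribution functions $F$ and $G$. Finite data without ties between the arms are included: spread each observation over a short interval. A \emph{decomposition} is a finite representation
\begin{equation}
F=\sum_s\alpha_sF_s,\qquad G=\sum_s\beta_sG_s
\end{equation}
by distribution functions, with positive \emph{sizes} $\alpha_s,\beta_s$. It is \emph{balanced} if $\alpha_s=\beta_s=w_s$ for all $s$. At the population level, this is what a discrete baseline covariate produces in a randomized trial. We round to whole patients in Section 4.

All rank information is carried by the curve
\[
(F(t),\bar G(t)),\qquad -\infty\le t\le\infty,
\]
which runs from $(0,1)$ to $(1,0)$. It is the ROC curve up to a symmetry of the unit square. The \emph{diagram} $D$ is the set of points of the square that lie weakly below and to the left of some point of the curve. Its area is the win probability of $B$,
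\[
q=|D|=\Pr(X<Y).
\]
Identical arms give the triangle $x+y\le1$, and complete victory for $B$ gives the whole square. For $0<\rho\le1$, let $\rho D$ be $D$ contracted toward the origin, with the two unit segments on the axes restored. It is again a diagram.

A \emph{rank criterion} is a function $T$ of the diagram that is monotone, meaning $T(D)\le T(D')$ when $D\subset D'$, and continuous, meaning $T(\rho D)\to T(D)$ as $\rho\uparrow1$. Large values favor $B$. Examples are the Wilcoxon statistic $q$, the uncensored log-rank statistic, and $1-\Delta$, where $\Delta=\max_t(G(t)-F(t))$ is Smirnov's one-sided statistic.

The quantity that controls decompositions is the \emph{cost function}
\begin{equation}\label{cost}
h_D(c,d)=\min_t\,[\,cF(t)+d\,\bar G(t)\,],\qquad c,d\ge0 .
\end{equation}
It carries the same information as the \emph{hull} of the curve, by which we mean the boundary of its convex hull on the side facing the origin. Both are familiar in classification \cite{PF,DH}, and comparison by such minimal costs goes back to Blackwell \cite{Bla}. Traverse the hull by arc length $\tau$, with velocity $(a,-b)$. Then $a/b$ is nondecreasing, and so
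\begin{equation}\label{edges}
h_D(c,d)=\int\min(ca,db)\,d\tau .
\end{equation}

The minimum of a sum is at least the sum of the minima. The diagrams $D_s$ of the strata in any decomposition therefore satisfy
\begin{equation}\label{main}
h_D(c,d)\ \ge\ \sum_s h_{D_s}(\alpha_sc,\beta_sd)\qquad\text{for all }c,d\ge0 .
\end{equation}
This looks like a weak restriction, since $h$ cannot even tell the triangle from the square. Our main result is that there is no other.

\begin{theorem}
Let the data have diagram $D$. Let $D_1,\dots,D_k$ be any diagrams, and let $\alpha_s,\beta_s>0$ with $\sum\alpha_s=\sum\beta_s=1$. The following are equivalent.
\begin{enumerate}
\item[a)] Inequality \eqref{main} holds.
\item[b)] For every $m\ge1$ and $0<\rho<m/(m+1)$, the data can be decomposed into $km$ strata, $m$ of each type $s$, so that each stratum of type $s$ has sizes $\alpha_s/m$, $\beta_s/m$ and a diagram containing $\rho D_s$.
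\end{enumerate}
For no $m$ can $m/(m+1)$ be replaced by a larger number.
\end{theorem}

The proof is an explicit construction, given in Appendix A. Now define the best balanced reversal for a criterion $T$ by
\[
T^*(D)=\sup\ \min_sT(D_s),
\]
the supremum being over all balanced decompositions of the data. Call $T$ \emph{immune} if $T^*=T$, so that a verdict for $A$ can never be weakened in all strata at once.

\begin{corollary}
For every rank criterion $T$,
\begin{equation}\label{Tstar}
T^*(D)=\sup\Big\{\min_sT(D_s):\ h_D\ge\sum_sw_sh_{D_s}\Big\},
\end{equation}
where the supremum is over all finite lists of diagrams and positive weights with sum one. In particular $T^*$ depends on the data only through the hull. The criterion is immune if and only if $T(D)$ is a nondecreasing quasi-concave function of $h_D$.
\end{corollary}

\begin{proof}
In \eqref{Tstar}, ``$\le$'' is \eqref{main}, and ``$\ge$'' follows from Theorem 1 as $\rho\uparrow1$. Hence $T$ is immune exactly when $h_D\ge\sum w_sh_{D_s}$ implies $T(D)\ge\min T(D_s)$. With one term, this says that $T$ is a nondecreasing function of $h_D$. Cost functions form a convex set, since hulls can be averaged by Minkowski addition. With several terms the implication is then quasi-concavity.
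\end{proof}

Smirnov's statistic is immune, because $1-\Delta=h_D(1,1)$. But any criterion that rates a complete victory for $B$ above a draw is not. Indeed $h_D\ge(1-\Delta)\min(c,d)$, so $T^*(D)$ is at least the value of $T$ on a square of side $1-\Delta$.

\section{The Extent of the Reversal}

For the Wilcoxon statistic, the infinitely many inequalities in \eqref{Tstar} reduce to one. For $0<p\le1$ put
\begin{equation}\label{Phi}
\Phi(p)=\tfrac12h(1,p)+\tfrac12h(p,1)+\frac{\sqrt p}{4}\int_p^{1/p}h(1,\lambda)\,\lambda^{-3/2}\,d\lambda,
\end{equation}
where $h=h_D$. If $h(c,d)=\min(ca,db)$, direct integration in the three cases $a\le pb$, $pb\le a\le b/p$ and $a\ge b/p$ gives $a$, $\sqrt{pab}$ and $b$ respectively. By \eqref{edges}, then,
\begin{equation}\label{Phi2}
\Phi(p)=\int\varphi_p(a,b)\,d\tau,\qquad\varphi_p(a,b)=\min\big(a,\ b,\ \sqrt{pab}\,\big).
\end{equation}
For finite data this is $\sum_j\varphi_p(a_j,b_j)$, where $a_j$ and $b_j$ are the fractions of the two arms spanned by the $j$th edge of the hull.

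If $q>0$, then $\Phi(p)/p$ decreases continuously and strictly from $\infty$ to $\Phi(1)\le1$. There is thus a unique $p^*\in(0,1]$ with
\begin{equation}\label{root}
\Phi(p^*)=p^* .
\end{equation}
If $q=0$, then $\Phi\equiv0$ and we put $p^*=0$.

\begin{theorem}
In every balanced decomposition, some stratum has win probability $q_s\le p^*$. If $p^*>0$, then for every $k\ge1$ there is a balanced decomposition into $k$ strata with
\[
w_s\ge\sqrt{p^*}/k,\qquad q_s\ge p^*-2/k\qquad\text{for all }s .
\]
Thus $B$ can be put ahead in every stratum of some balanced decomposition if and only if $\Phi(1/2)>1/2$.
\end{theorem}

The same formula holds when outcomes are not ordered at all, as with the composite rules used for the win ratio \cite{Poc}. Let $F$ and $G$ now be probability measures on a finite set, and let $E$ be any set of pairs $(x,y)$, read as ``$y$ under $B$ beats $x$ under $A$''. Transitivity is not assumed, and a tie is not a win. Call $(S,S')$ a \emph{cover} if every $(x,y)\in E$ has $x\in S$ or $y\in S'$, and put
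\begin{equation}\label{cover}
h(c,d)=\min_{\text{covers}}\,[\,cF(S)+d\,G(S')\,].
\end{equation}
For the rule $x<y$ without ties this agrees with \eqref{cost}, since every cover then contains one of the form $(\{x\le t\},\{y>t\})$.

\begin{theorem}
For any such rule on a finite set, define $\Phi$ by \eqref{Phi} and \eqref{cover}, and let $0<p\le1$. A balanced decomposition with $(F_s\times G_s)(E)\ge p$ in every stratum exists if and only if $\Phi(p)\ge p$.
\end{theorem}

At $p=1$ this is the finite case of Strassen's coupling theorem \cite{St}. Theorems 2 and 3 are proved in Appendix B.

\section{Statistical Significance}

As \cite{PP} stresses, a reversal persuades nobody unless it is significant. Suppose each arm has $n$ patients, with no ties between arms, and that the sample has $p^*>1/2$. Take $k\le n/5$.

The decomposition of Theorem 2 may share patient $i$ of an arm among the strata, in fractions $\lambda_{is}$ with sum one. Tijdeman's theorem \cite{Ti} says that each $i$ can be assigned to a single stratum so that, for all $j$ and $s$, the number of $i\le j$ assigned to $s$ differs from $\sum_{i\le j}\lambda_{is}$ by less than one. Apply it to each arm in rank order. The two arms of a stratum then differ in size by at most one. Move one $B$ patient from each stratum with a surplus to one with a deficit.

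Stratum $s$ now has exactly $n_s$ patients from each arm, with $|n_s-w_sn|<1$ and hence $n_s\ge n/(2k)$. Its two distribution functions, evaluated between observations, have moved by at most $2/(w_sn)$ and $3/(w_sn)$. Thus $q_s$ has moved by at most $5/(w_sn)\le8k/n$. The standardized Wilcoxon statistic in favor of $B$ satisfies, in every stratum,
\begin{equation}\label{z}
z_s=\Big(q_s-\frac12\Big)\,n_s\sqrt{\frac{12}{2n_s+1}}\ \ge\ \sqrt{\frac{2n}{k}}\,\Big(p^*-\frac12-\frac2k-\frac{8k}{n}\Big)
\end{equation}
whenever the last bracket is positive. So a number of strata that does not grow with $n$ yields significance of order $\sqrt n$.

Now let the arms be random samples from continuous laws $F$ and $G$. If both distribution functions change by at most $\eta$, then $h(c,d)$ changes by at most $(c+d)\eta$, and \eqref{Phi} changes by at most $2\eta$. An empirical distribution function is uniformly within $\eta$ of the true one except with probability at most $2e^{-2n\eta^2}$ \cite{Mas}. The sample version $\Phi_n$ therefore obeys
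\begin{equation}\label{dkw}
\Pr\Big(\sup_p|\Phi_n(p)-\Phi(p)|>2\eta\Big)\le4e^{-2n\eta^2}.
\end{equation}
Combining this with Theorem 2 and \eqref{z} gives a dichotomy.

\begin{corollary}
For independent samples of size $n$ from continuous laws, the following holds with probability tending to one exponentially fast. If $\Phi(1/2)>1/2$, the patients can be split into a fixed number of exactly balanced strata, all with $z_s\ge C\sqrt n$, where $C>0$ depends only on the laws. If $\Phi(1/2)<1/2$, no balanced split, into any number of strata, puts $B$ ahead in all of them.
\end{corollary}

Inequality \eqref{dkw} also offers a defense. A sample with $\Phi_n(1/2)+2\eta\le1/2$ certifies, at level $4e^{-2n\eta^2}$, that no discrete baseline covariate, recorded or not, reverses the population comparison in all of its classes.

\section{Realizations of the Balanced Paradox}

How strong must a result be to be safe? If $\hat q$ is the area under the hull, we show in Appendix C that
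\begin{equation}\label{double}
p^*\ge2\hat q .
\end{equation}
When the likelihood ratio of $A$ to $B$ is nondecreasing, the curve is its own hull and $\hat q=q$. The win probability of $B$ can then be doubled, up to an arbitrarily small loss, in all strata at once. In particular, \emph{under a monotone likelihood ratio, every comparison with $\Pr(X>Y)<3/4$ can be reversed in balanced strata.} The constant is sharp: the triangular diagram with legs $1/2$ and $1$ has $q=1/4$ and $p^*=1/2$.

For normal outcomes with unit variance and a mean advantage $\delta>0$ for $A$, formula \eqref{Phi2} gives
\[
\Phi(1/2)=2\,\mathcal N\Big(-\frac{\ln2}{\delta}-\frac\delta2\Big)+\frac{e^{-\delta^2/8}}{\sqrt2}\Big[2\,\mathcal N\Big(\frac{\ln2}{\delta}\Big)-1\Big],
\]
where $\mathcal N$ is the standard normal distribution function. By \eqref{Phi} this decreases with $\delta$, and numerically it equals $1/2$ at $\delta\approx1.19$. Any smaller effect can be reversed, however large the trial.

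For moderate effects two strata are enough. Give a patient with outcome $t$ the \emph{rank} $F(t)$ in arm $A$ and $\bar G(t)$ in arm $B$, so that $A$ is ranked from the bottom and $B$ from the top. For $\Delta\le1/4$ put
\[
\sigma=\tfrac18+\tfrac12\Delta,\qquad J=[\tfrac12-\sigma,\,1-\sigma],\qquad I=[0,1]\setminus J .
\]
Let one stratum consist of the $A$-ranks in $I$ and the $B$-ranks in $J$, and the other of the rest. The diagram contains the triangle $x+y\le1-\Delta$. It thus contains all of $[0,\frac12-\sigma]\times J$ except at most a corner of area $1/32$, and likewise with the axes exchanged. Both halves therefore have
\begin{equation}\label{two}
q_s\ge4\Big[\frac12\Big(\frac12-\sigma\Big)-\frac1{32}\Big]=\frac58-\Delta .
\end{equation}
So two balanced halves reverse any data with $\Delta<1/8$. For $F=G$, no two balanced strata can both exceed $5/8$ (Appendix C).

Finally, let the outcomes be survival times. Write $F^\circ(t),G^\circ(t)$ for the fractions of the arms seen to fail by time $t$, taken to be continuous, and $R_A(t),R_B(t)$ for the fractions still at risk. With equal allocation, the log-rank score in favor of $B$ is
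\begin{equation}\label{L}
L=\int\frac{R_B\,dF^\circ-R_A\,dG^\circ}{R_A+R_B}.
\end{equation}
Its sign also decides which arm the fitted Cox hazard ratio favors.

\begin{theorem}
Assume equal allocation. Call the data reversible if some balanced decomposition has $L>0$ in every stratum.
\begin{enumerate}
\item[a)] Uncensored data are reversible if and only if $h_D$ is at least some finite weighted average of cost functions of diagrams that have $L>0$ and the form $([0,u]\times[0,v])\cup([0,1]\times[0,v'])$.
\item[b)] Uncensored data with $\bar G=\bar F^{\,r}$ are reversible for every hazard ratio $1\le r\le2.8$.
\item[c)] Censored data are reversible if $G^\circ(t)\le1.4\,F^\circ(t)$ for all $t$, and a positive fraction of $B$ is censored after a positive fraction of $A$ has failed.
\end{enumerate}
\end{theorem}

The proof is in Appendix D. The inequality in c) holds for any constant hazard ratio between $1$ and $1.4$ under independent censoring common to the arms. We do not claim that $2.8$ and $1.4$ are best possible.

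\section{Concluding Remarks}

Balance between the arms protects a comparison of means against the inverse Simpson paradox. What protects a comparison of untied ranks is the convex hull of its ROC curve, and by Theorem 1 nothing else does once the number of strata is free. Our strata are chosen with the outcomes in view. The pooled data cannot, however, exclude a real covariate that acts in the same way, so the same formulas measure both the room for manipulation and the room for discovery. We have not found the exact optimum for a prescribed number of strata and general data, nor treated ties scored as half a win.

\appendix

\section{Proof of Theorem 1}

We begin with three elementary facts.

(i) \emph{$h_D$ is the infimum of $cx+dy$ over $[0,\infty)^2\setminus D$, and so increases with $D$. Also $h_{\rho D}=\rho h_D$.} A point outside $D$ dominates the curve point with the same value of $x-y$, or an endpoint of the curve if $|x-y|>1$. Conversely, a curve point plus $(\epsilon,\epsilon)$ is outside $D$. The scaling is immediate from \eqref{cost}.

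(ii) \emph{If $\Pi$ is a convex monotone curve from $(0,1)$ to $(1,0)$ whose cost function is at most $h_D$, then $\Pi\subset D$. In particular the hull lies in $D$.} A point $(x,y)\in\Pi$ minimizes some nonzero form $cx+dy$ on $\Pi$, with $c,d\ge0$. If it were outside $D$, both its coordinates would be positive, and $(1-\epsilon)(x,y)$ would be outside the closed set $D$ for small $\epsilon$. Then (i) would give $h_D(c,d)<cx+dy$, a contradiction.

(iii) Call a diagram a \emph{staircase} if, apart from the axes, it is a finite union of rectangles cornered at the origin. \emph{For $\rho<1$ there is a staircase between $\rho D$ and $D$.} This is trivial if $|D|=0$. Otherwise let $v$ be the supremum of the heights of $D$ over $x>0$, and choose $x_0>0$ where the height is at least $\rho v$. Use the highest points of $D$ above the finitely many abscissas $x_0\rho^{-j}\le1$, $j\ge0$.

If b) holds, apply \eqref{main} to its decompositions and use (i). We obtain \eqref{main} for $D_1,\dots,D_k$ with a factor $\rho$ on the right. Letting $m\to\infty$ and $\rho\uparrow1$ gives a).

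Now assume a). By (i) and (iii) it suffices to treat staircases $D_s$, and to reach $\rho=m/(m+1)$ for them.

\emph{The order of the arcs.} Let $\Gamma_s$ be the curve of $D_s$ with its coordinates multiplied by $\alpha_s$ and $\beta_s$. The vertices of its hull cut $\Gamma_s$ into finitely many arcs, each with a chord $(a,-b)$. List the arcs of all the $\Gamma_s$ by nondecreasing $a/b$, keeping the order within each $\Gamma_s$. Laid end to end from $(0,1)$, the chords form a convex polygonal line $\Pi$. By \eqref{edges}, its cost function is the right side of \eqref{main}. By (ii), $\Pi\subset D$.

\emph{The walkers.} Place $m$ walkers at the start of each $\Gamma_s$. Take the arcs in the listed order, and for each arc let the $m$ walkers concerned traverse it one after another, all others standing still. Let $Z=(Z_1,Z_2)$ be the sum of all $km$ positions, divided by $m+1$. It moves monotonically from $(0,\rho)$ to $(\rho,0)$.

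We claim that $Z$ stays in $D$. Consider an arc whose chord $(a,-b)$ starts at the vertex $(x_0,y_0)$ of $\Pi$, and note that $x_0\ge0$ and $y_0\ge b$. While the $j$th walker is on this arc, we have coordinatewise
\begin{equation}
Z\le\Big(\frac{mx_0+ja}{m+1},\ \frac{my_0-(j-1)b}{m+1}\Big)\le(x_0,y_0)+\frac{j}{m+1}\,(a,-b).
\end{equation}
The last point lies on $\Pi$, which proves the claim.

\emph{The strata.} Each walker becomes a stratum. With ranks as in Section 5, give it the $A$-ranks swept by $Z_1$ and the $B$-ranks swept by $Z_2$ while it is moving. A walker of type $s$ receives masses $\alpha_s/(m+1)$ and $\beta_s/(m+1)$. Share out the unused ranks $(\rho,1]$ so as to raise these to $\alpha_s/m$ and $\beta_s/m$.

Let $(x,y)$ be on the curve of $D_s$, and consider a moment when the walker stands at $(\alpha_sx,\beta_sy)$. It owns $A$-ranks of mass $\alpha_sx/(m+1)$ below $Z_1$, from its past moves. It owns $B$-ranks of mass $\beta_sy/(m+1)$ below $Z_2$, from its future moves. Since $Z\in D$, there is a $t$ with $Z_1\le F(t)$ and $Z_2\le\bar G(t)$. At least a fraction $\rho x$ of the walker's $A$ patients therefore have outcomes at most $t$, and at least a fraction $\rho y$ of its $B$ patients have outcomes above $t$. Its diagram contains $\rho(x,y)$, and b) follows.

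\emph{Sharpness.} Take $F=G$, $k=1$, and $D_1$ the whole square. Both cost functions are $\min(c,d)$, so a) holds. Suppose $m$ equal strata have $F_j(t_j)\ge\rho$ and $\bar G_j(t_j)\ge\rho$. At the smallest $t_j$ we get $1=F+\bar G\ge\rho/m+\rho$, that is, $\rho\le m/(m+1)$. \qed

\section{Proofs of Theorems 2 and 3}

\begin{lemma}
For a rule $E$ on a finite set, $(F\times G)(E)\ge p$ implies $\Phi(p)\ge p$. For a diagram, $|D|\ge p$ implies $\Phi(p)\ge p$.
\end{lemma}

\begin{proof}
We use Hoeffding's reduction to two-point laws \cite{Ho}. By \eqref{Phi} and \eqref{cover}, $\Phi(p)$ is concave in $(F,G)$. For fixed $G$, the laws $F$ with a given win probability form a simplex cut by one linear equation, and the vertices of this polytope have at most two atoms. We may thus assume that $F$ has at most two atoms, and then that $G$ has too. Points of mass zero do not affect \eqref{cover}. Note that $\varphi_p(u,v)\ge\min(uv,p)$ for $0\le u,v\le1$. There are three cases.

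If $E$ is a product of sets of masses $u$ and $v$, then $h=\min(cu,dv)$ and $uv\ge p$, so $\Phi(p)=\varphi_p(u,v)\ge p$.

If $E$ consists of two disjoint pairs, then $h=\min(cu,dv)+\min(c\bar u,d\bar v)$ with $uv+\bar u\bar v\ge p$. So $\Phi(p)\ge\min(uv,p)+\min(\bar u\bar v,p)\ge p$.

If $E$ omits exactly one of the four pairs, then $h=\min(c,\,d,\,cu+dv)$ with $u+v\ge1-\bar u\bar v\ge p$. Comparison with each of the three terms shows that
\[
h(c,d)\ge\frac{u}{u+v}\min(pc,d)+\frac{v}{u+v}\min(c,pd).
\]
Since $\varphi_p(p,1)=\varphi_p(1,p)=p$, again $\Phi(p)\ge p$.

For a diagram $D$ and $p'<p$, fact (iii) supplies a staircase in $D$ of area at least $p'$. It is the diagram of two finitely supported laws without a common atom. By (i) and the finite case, $\Phi(p)\ge\Phi(p')\ge p'$. Let $p'\uparrow p$.
\end{proof}

\emph{The upper bounds.} Suppose every stratum of a balanced decomposition has win probability at least $p>0$. In both settings $h\ge\sum w_sh_s$, so the lemma gives $\Phi(p)\ge\sum w_s\Phi_s(p)\ge p$. This is necessity in Theorem 3, and it gives $p\le p^*$ in Theorem 2.

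\emph{The construction for Theorem 2.} Let $p=p^*>0$. Along the hull put $\omega=\varphi_p(a,b)/p$, so that $\int\omega\,d\tau=1$. Let $u$ be $\sqrt{pa/b}$ truncated to $[p,1]$. Then $u$ is nondecreasing, and in each of the three cases in $\varphi_p$,
\[
a\ge u\,\omega,\qquad b\ge(p/u)\,\omega .
\]
Cut the hull into $k+1$ consecutive arcs of equal $\omega$-mass, and let $u_1\le\dots\le u_{k+1}$ be the $\omega$-averages of $u$ on them. Arc $i$ spans $A$-ranks of mass at least $u_i/(k+1)$. By Jensen's inequality, it spans $B$-ranks of mass at least $p/((k+1)u_i)$. The cut points lie in $D$ by (ii), so the $B$-ranks of arc $i+1$ beat the $A$-ranks of arc $i$.

For $1\le i\le k$, give stratum $i$ a core consisting of $A$-mass $u_i/(k+1)$ from arc $i$ and $B$-mass $p/((k+1)u_{i+1})$ from arc $i+1$. Put
\[
r_i=\sqrt{u_i/u_{i+1}}\in[\sqrt p,1],\qquad R=\sum_{i=1}^kr_i\le k,\qquad w_i=r_i/R\ge\sqrt p/k .
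\]
Since $p^2\le u_iu_{i+1}\le1$, both $u_i$ and $p/u_{i+1}$ are at most $r_i$. Both parts of the core therefore have mass at most $w_i$, and the unused ranks can be shared out to bring each to exactly $w_i$. Counting only wins within the core,
\[
q_i\ge\frac{p\,r_i^2}{(k+1)^2w_i^2}=\frac{pR^2}{(k+1)^2}.
\]
The product of the $r_i$ is at least $\sqrt p$, so $R\ge kp^{1/(2k)}$. Hence
\[
q_i\ge p\exp\Big(-\frac{2+\ln(1/p)}{k}\Big)\ge p-\frac{p\,(2+\ln(1/p))}{k}\ge p-\frac2k .
\]

\emph{Sufficiency in Theorem 3.} Let $\Phi(p)\ge p$, so that $E$ is not empty. Call a pair of measures $(u\delta_x,(p/u)\delta_y)$, with $(x,y)\in E$ and $p\le u\le1$, a core. If some convex combination of cores is at most $(F,G)$, fill each core up to a pair of probability measures from the mass left over. This is the required decomposition.

Otherwise the compact convex hull of the cores can be strictly separated from the set of vectors that are at most $(F,G)$. After scaling, we obtain functions $f,g\ge0$ with
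\begin{equation}\label{sep}
\int f\,dF+\int g\,dG<p\le uf(x)+\frac pu\,g(y)\qquad((x,y)\in E,\ p\le u\le1).
\end{equation}
Let $K$ be the path that goes straight from $(0,1)$ to $(p/2,1/2)$, then along the hyperbola $cd=p/4$ to $(1/2,p/2)$, and then straight to $(1,0)$. Each point $(c,d)$ of $K$ satisfies $uc+pd/u=p$ for some $u\in[p,1]$: take $u=1$, $u=2d$ and $u=p$ on the three pieces. By \eqref{sep}, $(\{f\ge c\},\{g\ge d\})$ is therefore a cover. Parametrizing $K$ by $\tau$,
\[
\int f\,dF+\int g\,dG\ge\int_K\big[F(f\ge c)\,|\dot c|+G(g\ge d)\,|\dot d|\big]\,d\tau\ge\int_Kh(|\dot c|,|\dot d|)\,d\tau .
\]
The straight pieces contribute the first two terms of \eqref{Phi}. The hyperbola, written as $(c,d)=\frac12\sqrt p\,(\lambda^{-1/2},\lambda^{1/2})$, contributes the third. The right side is thus $\Phi(p)\ge p$, contradicting \eqref{sep}. \qed

\section{Proof of \eqref{double} and Sharpness of \eqref{two}}

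For \eqref{double} we may assume $p=p^*>0$. Since $a/b$ is nondecreasing,
\[
2\hat q=\iint\min\big(a(\tau)b(\tau'),\,a(\tau')b(\tau)\big)\,d\tau\,d\tau' .
\]
Divide the hull into part 1 where $a\le pb$, part 2 where $pb<a\le b/p$, and part 3 where $a>b/p$. Let $A_i$ and $B_i$ be the integrals of $a$ and $b$ over part $i$. Let $S$ be the integral of $\sqrt{ab}$ over part 2, and put $W=A_1+B_3$. Then \eqref{root} reads $W+\sqrt p\,S=p$, and $A_2,B_2\le S/\sqrt p$. Bound the minimum by the geometric mean when both points are in part 2, and by one of its two terms otherwise. Using $\sum A_i=\sum B_i=1$,
\begin{align*}
2\hat q&\le A_1B_1+2A_1(B_2+B_3)+S^2+2A_2B_3+A_3B_3\\
&=W+A_1B_2+A_2B_3+S^2\\
&\le W+\frac{S}{\sqrt p}\,(W+\sqrt p\,S)=W+\sqrt p\,S=p .
\end{align*}

Next let $F=G$, which we may take uniform on $[0,1]$, and consider two balanced strata of weights $w,\bar w$. Write $wF_1(t)=wt+U(t)$ and $wG_1(t)=wt+V(t)$. Both $U$ and $V$ vanish at $0$ and $1$ and have slopes in $[-w,\bar w]$. Expanding,
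\[
wq_1+\bar wq_2=\frac12+\frac1{w\bar w}\int_0^1UV'\,dt .
\]
Choose $\mu$ so that $\{U>\mu\}$ has length at most $w$ and $\{U<\mu\}$ has length at most $\bar w$. Regard $U$ as a function on a circle. By the bounds on its slope, an excursion from level $\mu$ of length $\ell$ encloses area at most $w\bar w\ell^2/2$. Therefore
\[
\int UV'=\int(U-\mu)V'\le\bar w\int(U-\mu)^++w\int(\mu-U)^+\le\frac{(w\bar w)^2}{2},
\]
and $\min(q_1,q_2)\le\frac12+\frac12w\bar w\le\frac58$. \qed

\section{Proof of Theorem 4}

Without censoring, \eqref{L} is the integral of $(y\,dx+\bar x\,dy)/(\bar x+y)$ along the curve. Along the two axes the integral is $-\ln2$, so Green's theorem gives
\begin{equation}\label{Larea}
L(D)=\iint_D\frac{dx\,dy}{1-x+y}-\ln2 .
\end{equation}
The singularity at $(1,0)$ is harmless, since the form is bounded and the weight is integrable. Thus $L$ is a rank criterion. With $\Lambda(x)=x\ln x$, the integral in \eqref{Larea} over $[0,u]\times[0,v]$ is
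\[
\Lambda(1+v)-\Lambda(1+v-u)+\Lambda(1-u).
\]
This exceeds $0.698$ at $(u,v)=(0.71,1)$ and $0.702$ at $(1,0.3)$, while $\ln2<0.694$. Both rectangles have $L>0$.

a) Sufficiency follows from Corollary 1. For necessity, use \eqref{main}, (i) and (iii) to replace each stratum by a staircase with $L>0$, given by finitely supported laws $F_s,G_s$. Fix $G_s$. The width of the diagram at each height is linear in $F_s$, and the weight in \eqref{Larea} increases with $x$, so $L$ is convex in $F_s$. Take a supporting affine function of $L$ at $F_s$, on the simplex of laws with the same possible values. As in Lemma 1, $F_s$ is a mixture of laws with at most two atoms on which this affine function takes the same value. Each of them has $L>0$ and a diagram of the stated form. By \eqref{main}, their average cost function is at most that of the staircase.

b) Give the two rectangles the weights $2/3$ and $1/3$. Their average cost function, $\frac23\min(0.71c,d)+\frac13\min(c,0.3d)$, is the minimum of $cx+dy$ over the region
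\[
x,y\ge0,\qquad y+x/0.71\ge23/30,\qquad y+0.3x\ge0.242 .
\]
By Corollary 1 it is enough that the curve $y=\bar x^{\,r}$ lie in this region. The worst case is $r=2.8$, where
\[
\bar x^{\,2.8}+\lambda x\ge\lambda-1.8\,(\lambda/2.8)^{14/9}.
\]
The right side exceeds $0.79$ at $\lambda=1/0.71$ and $0.244$ at $\lambda=0.3$, as required.

c) Let $e=G^\circ(\infty)<1$. If $e=0$, then $L>0$ already, so assume $e>0$. Reserve a share $0.006$ of the $A$ failures at every time. What remains satisfies $0.994F^\circ\ge0.71G^\circ$. Take its earliest part, of mass $0.71e$, and compare this with the $B$ failures, normalizing both to mass one. The resulting curve has $x+y\ge1$, so its cost function is that of the whole square.

Apply Theorem 1 to this pair with the square as target. Complete each of the $m$ strata with $A$-mass $0.29e/m$, which balances it. If the added patients stayed at risk to the end, the stratum would in effect be uncensored, with a diagram containing $[0,0.71\rho]\times[0,\rho]$. It would then have $L>0$ for $\rho$ near one. Their earlier departure only lowers $R_A$ or adds to $F^\circ$, and neither change decreases \eqref{L}.

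The censored $B$ patients and the remaining $A$ patients, each of mass $1-e$, form one last stratum. We choose the added patients above so that this stratum retains some of the earliest reserved failures. It has no $B$ failures, and some of its $A$ failures occur while $B$ patients are at risk, so it too has $L>0$. \qed

\end{document}
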